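\documentclass[letterpaper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\last}{\operatorname{last}}

\begin{document}

\title{Exemplar reversal and breakpoint distances of random sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sankoff's exemplar reversal distance $D$ of two signed sequences is the least
reversal distance obtainable by keeping one copy of each symbol in each
sequence. We determine its asymptotic value for two independent, uniformly
shuffled and uniformly signed sequences over $k$ symbols. Suppose that symbol
$a$ has $r_a$ copies in one sequence and $s_a$ in the other, and let
$S=\sum_a\min\{1,\log_k(r_as_a)\}$. If the ratios $r_a/s_a$ are uniformly
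$k^{o(1)}$ and $S\geq k^{1-o(1)}$, then $D=k-(1+o(1))S$ with high probability.

For two uniformly chosen sequences of length $n$, with $k\ll n\ll k\sqrt{k}$,
we show that $\EE D\sim k\log_k(k^3/n^2)$. The expected exemplar breakpoint
distance instead descends a staircase: it is asymptotic to $k/j$ when
$k^{3/2-1/(2j)}\ll n\ll k^{3/2-1/(2j+2)}$. When all symbols have
subpolynomially many copies, we extend the reversal estimate to filterings
that keep any prescribed numbers of copies, and attain it in expectation by a
randomized algorithm with polynomial expected running time.
\end{abstract}

\section{Introduction}\label{sec:intro}
The classical distances between genomes are defined for permutations, in which
each gene occurs once. Real genes come in families. To compare genomes that
contain several members of a family, Sankoff~\cite{San99} proposed to retain
one member of each family in each genome, its \emph{exemplar}, and to choose
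the exemplars that make the resulting permutations closest. He applied this
idea to two distances, and so defined the \emph{exemplar reversal distance}
and the \emph{exemplar breakpoint distance}. Both are NP-hard to
compute~\cite{Bry00}. Other ways of filtering duplicates are described
in~\cite{AFRTV09}.

An optimization over exponentially many choices finds some similarity even in
unrelated genomes. To interpret an exemplar distance one has to know how much.
Fernandes and Kiwi~\cite{FK16} raised this question for a related measure, the
repetition-free longest common subsequence. They showed that, for random
sequences of length $n$ over $k$ symbols, its behavior depends on how $n$
compares with $k\sqrt{k}$.

We are not aware of any such estimate for Sankoff's two original distances.
Without duplicates the problem is well understood: two random signed
permutations of $k$ genes have expected reversal distance $k-O(\ln k)$, and
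much finer information is available~\cite{SH06,SY09,GL13}. With duplicates,
Radcliffe, Scott, and Wilmer~\cite{RSW05} considered unfiltered random strings
over a fixed alphabet, and Eriksen~\cite{Eri08} studied the breakpoints created
by random reversals. Here we estimate both exemplar distances in the model
of~\cite{FK16}, with signs added. For the reversal distance we also allow
unequal family sizes.

A \emph{reversal} inverts a segment of a signed sequence and changes the signs
in it. The reversal distance $d$ of two signed permutations is the least number
of reversals that turn one into the other. A \emph{breakpoint} is a pair of
consecutive genes of the second permutation that does not occur in the first,
either as it is or reversed. Let $r_a$ and $s_a$, for $a\in[k]=\{1,\ldots,k\}$,
be positive integers. The random sequence $x$ has $r_a$ copies of the symbol
$a$, and $y$ has $s_a$ copies. Every copy independently receives a uniform sign
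and a uniform position in $[0,1]$, and the copies in each sequence are ordered
by position. Let $D$ and $B$ be the least reversal distance and the least number
of breakpoints over all choices of exemplars. Our main result is the following.

\begin{theorem}\label{th:main}
For every $\eps>0$ there is $\delta>0$ such that, for all sufficiently large
$k$, if $k^{-\delta}\leq r_a/s_a\leq k^{\delta}$ for every $a$, then
\[
\PP\left(|D-(k-S)|>\eps S+k^{1-\delta}\right)\leq e^{-\sqrt{k}},
\qquad\text{where}\quad S=\sum_{a=1}^k\min\{1,\log_k(r_as_a)\}.
\]
\end{theorem}

So each factor of $k$ in the number of available choices saves one reversal,
and no family saves more than one. The theorem determines the saving
asymptotically whenever $S\geq k^{1-o(1)}$, for instance when a positive
proportion of the genes is duplicated. If every gene occurs twice in each
genome, chance alone saves about $k\ln 4/\ln k$ reversals, against $O(\ln k)$
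without duplicates.

Now let $x$ and $y$ be \emph{uniformly chosen}, meaning that each consists of
$n=n(k)$ independent uniform signed symbols from $[k]$. Symbols that are absent
from one sequence are deleted from the other, and $m$ denotes the number of
symbols that remain. We write $f\ll g$ for $f=o(g)$.

\begin{theorem}\label{th:uniform}
For uniformly chosen sequences, as $k\to\infty$:
\begin{itemize}
\item If $n/k\to\rho\in(0,\infty)$, then
$\displaystyle \EE(m-D)\sim\frac{2(1-e^{-\rho})k}{\ln k}
 \sum_{i\geq2}e^{-\rho}\frac{\rho^i}{i!}\ln i$.
\item If $k\ll n\ll k\sqrt{k}$ and $\beta=\log_k(k^3/n^2)$, then
$\EE D\sim\beta k$ and $\EE(m-D)\sim(1-\beta)k$.
\item If $n=\Omega(k\sqrt{k})$, then $\EE D=O(k/\ln k)$.
\end{itemize}
\end{theorem}

In particular, $\EE D/k\to3-2\alpha$ when $n=k^{\alpha}$ and $1<\alpha<3/2$.
The breakpoint distance does not depend continuously on $\alpha$. It has
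infinitely many jumps, which accumulate at the scale $k\sqrt{k}$ found
in~\cite{FK16}.

\begin{theorem}\label{th:stairs}
Fix an integer $j\geq1$. For uniformly chosen sequences with
$k^{3/2-1/(2j)}\ll n\ll k^{3/2-1/(2j+2)}$, we have $\EE B\sim k/j$.
\end{theorem}

For families of subpolynomial size we obtain more. Given \emph{quotas}
$1\leq t_a\leq\min\{r_a,s_a\}$, a \emph{filtering} selects, for each $a$,
exactly $t_a$ disjoint pairs formed by a copy of $a$ in $x$ and a copy of $a$ in
$y$. Each pair becomes a separate gene, and the other copies are deleted. The
number of genes and the number of filterings are
\[
m=\sum_a t_a,\qquad \Phi=\prod_a\binom{r_a}{t_a}\binom{s_a}{t_a}t_a!\,.
\]
We again write $D$ for the least reversal distance over all filterings. The
exemplar model is the case $t_a=1$, and the maximum matching model is the case
$t_a=\min\{r_a,s_a\}$.

\begin{theorem}\label{th:quotas}
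For every $\eps>0$ there is $\delta>0$ such that, for all sufficiently large
$k$, all sizes $r_a,s_a\leq k^{\delta}$, and all quotas,
\[
\PP\left(|D-(m-\log_k\Phi)|>\eps\log_k\Phi+k^{1-\delta}\right)\leq e^{-\sqrt{k}}.
\]
Moreover, a randomized algorithm with polynomial expected running time finds a
filtering whose expected reversal distance is at most
$m-(1-\eps)\log_k\Phi+k^{1-\delta}$.
\end{theorem}

The lower bounds on $D$ follow by counting, in the manner of Bafna and
Pevzner~\cite{BP96}. The work lies in showing that counting gives the right
answer, and it takes two different arguments.

With small families, we must fit together many cycles of the breakpoint graph,
and the search for even one of them may examine essentially the whole input. So
there is no fresh randomness left for the next one. We get around this by
sampling each cycle in such a way that what remains is \emph{exactly} uniformly
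distributed, at the price of an occasional small change of the input. The price
is governed by the mixing of a random walk. Our mixing estimate adapts the
truncation of path weights and the splitting of paths at their midpoint used by
Ben-Hamou and Salez~\cite{BS17} for non-backtracking walks.

With large families, a single gene accounts for a sizeable fraction of a cycle,
and building cycles one at a time would lose a constant factor to rounding. We
instead construct a random permutation in which neighboring cycles share genes
in a balanced way, and embed it in the sequences. The embedding is a variant of
the spread lemma of Frankston, Kahn, Narayanan, and Park~\cite{FKNP21}. We prove
it by the planting argument of Mossel, Niles-Weed, Sun, and Zadik~\cite{MNSZ22}.

As in~\cite{FK16}, these estimates give a reference value against which
heuristics can be compared without solving an NP-hard problem. They are
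asymptotic, however, and our proofs give no useful rate of convergence. We also
leave open whether the ratio condition in Theorem~\ref{th:main} can be dropped.

\medskip\noindent
\textbf{Organization: }
Section~\ref{sec:background} recalls the breakpoint graph and gives the
counting bound. Section~\ref{sec:walk} contains the mixing estimate, and
Section~\ref{sec:small} applies it to small families. Large families are
treated in Section~\ref{sec:large}. Theorems~\ref{th:main}
and~\ref{th:quotas} are proved in Section~\ref{sec:tails}, and
Theorems~\ref{th:uniform} and~\ref{th:stairs} in Section~\ref{sec:uniform}.

\section{Background on breakpoint graphs}\label{sec:background}
Each copy of a symbol has two \emph{ends}, a tail and a head. A positive copy is
read from tail to head, and a negative one from head to tail. Put a positive
dummy symbol in front of each sequence and regard the sequence as cyclic. An
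\emph{adjacency} is the pair of facing ends of two consecutive copies. The
adjacencies of a signed permutation of $m$ genes form a perfect matching of
$2m+2$ ends. If $\kappa$ is the matching that pairs the two ends of each copy,
this gives a bijection from the $2^mm!$ signed permutations to the matchings
that form a single cycle with $\kappa$.

The \emph{breakpoint graph} of two signed permutations is the union of their
matchings. Let $c$ be its number of cycles, where a common edge counts as a
cycle. The breakpoints are the adjacencies of the second permutation that are
not adjacencies of the first. (Including those at the dummy changes their
number by at most two, which affects none of our statements.)

We will often discard a few genes. The next observation bounds the cost.

\begin{lemma}\label{lem:delete}
Deleting a gene from both permutations decreases $d$ by at least $0$ and at
most $3$. The same holds for the number of breakpoints.
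\end{lemma}
\begin{proof}
A reversal of a permutation induces at most one reversal of the shortened
permutation. Conversely, once the other genes are sorted, two reversals bring
the extra gene to its place and a third corrects its sign.

The deletion reduces the number of adjacencies by one. It reduces the number of
common adjacencies by at most one, since two common adjacencies at the deleted
gene merge into one, and it increases that number by at most two.
\end{proof}

List the ends in the order of the first permutation, with the two dummy ends at
the extremes. The \emph{span} of a breakpoint is the interval between its two
ends in this list. Let $\nu$ be the largest number of breakpoints that avoid
the dummy and have pairwise disjoint spans.

\begin{theorem}[Hannenhalli and Pevzner~\cite{HP99}]
For two signed permutations of $m$ genes, $d=m+1-c+h+f$, where $f\in\{0,1\}$
and $h$ is the number of hurdles of the breakpoint graph.
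\end{theorem}

We need only two consequences of the definition of a hurdle. First, hurdles are
disjoint nonempty sets of cycles, and none of these cycles is a common edge.
Second, all hurdles except at most one lie in pairwise disjoint intervals of the
list. Every hurdle thus contains a breakpoint, and at most two contain a dummy
end. Hence $h\leq\min\{c,\nu+3\}$, and
\begin{equation}\label{eq:hp}
m+1-c\ \leq\ d\ \leq\ \min\{m+2,\ m-c+\nu+5\}.
\end{equation}

Fix a perfect matching of $2m+2$ points, and let $c(M)$ count the cycles of its
union with another perfect matching $M$. A given point has one possible partner
in $M$ that closes a cycle, and $2m$ that join two edges into a path. By
induction,
\begin{equation}\label{eq:gf}
\sum_M z^{c(M)}=z(z+2)\cdots(z+2m).
\end{equation}
In particular, a uniform $M$ has $\sum_{i=0}^m1/(2i+1)$ cycles on average. The
same identity gives all our lower bounds on $D$.

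\begin{lemma}\label{lem:count}
For all sizes and quotas, and every $z>1$,
\[
\EE D\ \geq\ m-\frac{1}{\ln z}\left(\ln\Phi+\sum_{i=1}^m\ln\Big(1+\frac{z}{2i}\Big)\right).
\]
In particular, if $0<\eps<1$ and $m\leq k^2$, then
$\EE D\geq m-(1+\eps)\log_k\Phi-O(k^{1-\eps/2})$.
\end{lemma}
\begin{proof}
For a fixed filtering of the labeled copies, the two permutations are uniform
and independent. So~\eqref{eq:gf} gives
$\EE z^c\leq z\prod_{i=1}^m(1+z/(2i))$. Let $c^*$ be the maximum of $c$ over all
filterings. By Jensen's inequality, $z^{\EE c^*}\leq\Phi\,\EE z^c$. The first
claim follows from $D\geq m+1-c^*$. For the second, take $z=k^{1/(1+\eps)}$ and
bound the sum by $O(z\ln k)$.
\end{proof}

\section{Distribution of the endpoint of an alternating walk}\label{sec:walk}
We will fix a filtering a little at a time, along a walk in the breakpoint
graph. This section shows that the endpoint of the walk is almost independent of
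the sequences once the choices made along the way carry slightly more than
$\ln k$ of information. Since the result will be applied repeatedly, we work in
a setting that is preserved when some choices are fixed.

Fix $0<\eta<1/10$, and put $\theta=\eta^4/100$ and $b=k^{\theta}$. Throughout,
$k$ is large in terms of $\eta$.

A \emph{system} consists of two disjoint sets of ends $X$ and $Y$ of even size,
called its sides, a partition of $X\cup Y$ into at most $2k$ \emph{families} of
at most $b$ ends each, and a nonempty set of perfect matchings of each family.
A \emph{state} $\omega$ is the union of one such matching per family. Its pairs
are called \emph{steps}, and a step \emph{crosses} if it joins the two sides. We
require the following.
\begin{itemize}
\item[(R)] Let $\omega$ be uniform among the states that contain some given
steps, and let $u$ be an end. Then every possible partner of $u$ in $\omega$ has
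probability at least $1/b$, and at most one possible partner is on the side of
$u$.
\end{itemize}
Let $H$ be the natural logarithm of the number of states. A \emph{wiring} $G$ is
the union of a perfect matching of $X$ and one of $Y$. Its pairs are called
\emph{edges}. We write $c(G,\omega)$ for the number of cycles of $G\cup\omega$.
In the application, the wiring describes the sequences and the state describes
the filtering.

If the step at $u$ crosses with probability $q$ in the situation of (R), then
its entropy is at most
\begin{equation}\label{eq:entropy}
q\ln b+(1-q)\ln\frac1{1-q}\ \leq\ q(1+\ln b).
\end{equation}
Let $p(u,v)$ be the probability that a uniform state pairs $u$ with $v$. This is
a symmetric stochastic matrix. Let $H_u\leq\ln b$ be the entropy of
$p(u,\cdot)$. By (R), a state is determined by the partners of the ends of
either side. So $H\leq\sum_{u\in X}H_u$, and likewise for $Y$. For the rest of
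this section assume that $H\geq k/b$, and write $N=|X|$. Then
\[
k/b^2\leq|X|,|Y|\leq2kb.
\]

Fix $v_0\in X$. Given a wiring $G$ and an independent uniform state $\omega$,
follow the cycle of $G\cup\omega$ through $v_0$, beginning with an edge. The
edges inside $X$ separate the route into \emph{excursions}. An excursion is
either a single step inside $X$, or it crosses to $Y$, alternates between edges
and steps there, and crosses back. The \emph{walk} is this route, stopped after
$2\ell$ excursions or upon its return to $v_0$, whichever comes first. The
integer $\ell$ is chosen below.

For a possible value $P$ of the walk, let $\last(P)\in X$ be its last end. Let
$w(P)$ be the probability that a uniform state contains its steps, and let
$J(P)=-\ln w(P)$. We write $P\subset G$ if $G$ contains the edges of $P$. Given
$G$, the walk equals each $P\subset G$ with probability $w(P)$.

To choose $\ell$ we use a simpler process. An \emph{ideal excursion} draws a
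uniform end of $X$ and takes a step from it according to $p$. As long as it
lands in $Y$, it draws a new uniform end of $Y$ and takes another such step. Its
\emph{information} $I$ is the sum of $-\ln p(u,v)$ over its steps. Put
$\mu=\EE I$ and $\Delta=2(1+\ln b)\leq3\theta\ln k$.

An excursion crosses at most twice. By~\eqref{eq:entropy}, the conditional
expectation of the information still to come is therefore always at most
$\Delta$. Each step contributes at most $\Delta$, and the first step contributes
at least $H/N$ on average. Writing $I=\sum_iI_i$ and
$I^2=\sum_iI_i(I_i+2\sum_{j>i}I_j)$, we get
\begin{equation}\label{eq:moments}
\frac{1}{2b^2}\leq\mu\leq\Delta,\qquad \EE I^2\leq3\Delta\mu.
\end{equation}
Choose an integer $\ell$ with
\[
(\tfrac12+2\eta)\ln k\ \leq\ \ell\mu\ \leq\ (\tfrac12+2\eta)\ln k+2\Delta.
\]
Then $\ell\leq b^3$. Put $L=b^{10}$. We call $P$ \emph{good} if:
\begin{itemize}
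\item it has $2\ell$ excursions and at most $L$ steps;
\item its steps lie in distinct families, none of which contains $v_0$;
\item in each of its two halves of $\ell$ excursions, the product of $p$ over
the steps lies in $[k^{-1},k^{-1/2-\eta}]$.
\end{itemize}
The matchings of different families are independent. So for a good path, $w(P)$
is the product of $p$ over its steps, and $w(P)\geq k^{-2}$.

The first lemma compares the walk with its ideal version.

\begin{lemma}\label{lem:typical}
If $G$ is uniform, then the walk $P$ is good with probability at least
$1-\eta^2/2$, and $\EE J(P)\leq(1+5\eta)\ln k$.
\end{lemma}
\begin{proof}
Let $z=\sum_{u\in X,v\in Y}p(u,v)$, which is positive because $H>0$. An ideal
excursion has on average $1+(z/|X|)(|Y|/z)\leq3b^3$ steps. So $2\ell$
independent ideal excursions have more than $L$ steps in total with probability
at most $6b^{-4}$.

Reveal $G$ and $\omega$ along the walk, and count the family of $v_0$ as visited
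from the start. Each new edge leads to a uniform end among those still available
on the relevant side. These include all ends of unvisited families on that
side, and in an unvisited family the next step has law $p$. We may therefore
couple the walk with the ideal excursions so that they agree until the ideal
process first draws an end of a visited family. This coupling breaks with
probability at most
\[
6b^{-4}+L\cdot\frac{(L+1)b}{k/b^2}\ \leq\ 7b^{-4}.
\]
The same bound covers the event that it breaks or that more than $L$ steps are
taken.

By~\eqref{eq:moments} and Chebyshev's inequality, the information of $\ell$
ideal excursions lies outside $[(\frac12+\eta)\ln k,\ln k]$ with probability at
most $3\Delta\ell\mu/(\eta\ln k)^2\leq9\theta/\eta^2$. Since
$18\theta/\eta^2+7b^{-4}\leq\eta^2/2$, the first claim follows.

Next, $J(P)$ is the sum over the steps of minus the logarithm of their
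conditional probabilities given the earlier steps. The steps before the coupling
breaks contribute at most $2\ell\mu$ in expectation. The walk crosses at most
$4\ell$ times. So by~\eqref{eq:entropy}, the later steps contribute at most
$7b^{-4}\cdot2\ell\Delta=o(1)$ in expectation. Finally,
$2\ell\mu\leq(1+4\eta+12\theta)\ln k$.
\end{proof}

For $v\in X$, let $W(v)$ be the sum of $w(P)$ over the good paths $P\subset G$
with $\last(P)=v$. The next lemma says that these weights are close to uniform
for most wirings.

\begin{lemma}\label{lem:mixing}
If $G$ is uniform, then $\EE\sum_{v\in X}|W(v)-1/N|\leq\eta$.
\end{lemma}
\begin{proof}
We first show that, uniformly over good paths $P$,
\begin{equation}\label{eq:planted}
\EE\left(W(\last(P))\mid P\subset G\right)\leq(1+o(1))/N.
\end{equation}
Let $v=\last(P)$. Run two auxiliary walks in $G$, one after the other, drawing
all their steps independently according to $p$. The first leaves $v_0$ by an
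edge, the second leaves $v$ by a step, and each makes $\ell$ excursions. Let
$\mathcal A$ be the event that an edge $f$ of $G$ joins their last ends, and
that the first walk, the edge $f$, and the reversed second walk form a good
path. Since $p$ is symmetric, $W(v)=\PP(\mathcal A\mid G)$.

Condition on $P\subset G$ and reveal the other edges as the two walks need them.
Stop if a family is repeated or more than $L$ steps are needed, since then
$\mathcal A$ fails. At every moment at most $5L$ ends are unavailable.

Suppose that $\mathcal A$ holds and $f$ is not an edge of $P$. A good path
repeats no edge, so $f$ is still unrevealed when the walks finish. This case has
probability at most $1/(N-5L)$.

Suppose that $\mathcal A$ holds and $f$ is an edge of $P$. Say that an auxiliary
walk \emph{hits} if an edge that it newly reveals leads to a family met by $P$.
Say that it \emph{follows} if it coincides with the corresponding half of $P$.
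We claim that each walk hits or follows. If it uses an edge outside $P$,
consider the last such edge. It was unrevealed when used, and it leads to a
family that is then left by an edge of $P$, possibly $f$. So the walk hits.
Otherwise both ends of each of its steps lie on $P$. Since $P$ takes at most one
step in each family and none in that of $v_0$, each of these steps is a step of
$P$. So the walk follows.

Given everything revealed before it starts, a walk follows with probability at
most $k^{-1/2-\eta}$, because $P$ is good. It hits with probability at most
$(L+1)^2b/(k/b^2-5L)\leq b^{24}/k$. The second case thus has probability at most
$4k^{-1-2\eta}=o(1/N)$. This proves~\eqref{eq:planted}.

Let $g=\EE\sum_vW(v)$ be the probability that the walk is good.
Multiplying~\eqref{eq:planted} by $w(P)\PP(P\subset G)$ and summing over good
$P$ gives $\EE\sum_vW(v)^2\leq(g+o(1))/N$. Hence
\[
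N\,\EE\sum_v\big(W(v)-1/N\big)^2\ \leq\ 1-g+o(1)\ \leq\ \eta^2
\]
by Lemma~\ref{lem:typical}. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Small families}\label{sec:small}
A \emph{switch} replaces two edges of a matching by two other edges on the same
four ends. It changes the number of cycles in the union with any other perfect
matching by at most one. A walk can always be closed into a cycle by a switch,
but this costs as much as it gains. The idea of the next proof is to perform a
random switch \emph{first}. Lemma~\ref{lem:mixing} then lets us sample the walk
so that the switch which closes it usually undoes the first one.

\begin{lemma}\label{lem:cycles}
For any system and a uniform wiring $M$, the procedure below finds a state
$\omega$ with
\[
\EE\,c(M,\omega)\geq(1-7\eta)\frac{H-k/b}{\ln k}.
\]
\end{lemma}
\begin{proof}
The procedure works in rounds, as long as the current system has $H\geq k/b$.
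Denote the current wiring again by $M$, and suppose that it is uniform given the
paths chosen in earlier rounds. Let $v_0$ be the first remaining end of $X$ in
some fixed order. For $v\in X$, let $\tau_v$ act on wirings by exchanging the
names $v_0$ and $v$. This is an involution, and it amounts to at most one switch.

Draw a uniform $V\in X$ and put $G=\tau_VM$. Each $\tau_v$ preserves the uniform
distribution, so $G$ is uniform and independent of $V$. For $P\subset G$ define
\[
w_1(P)=w(P)\min\Big\{1,\frac{1}{N\,W(\last(P))}\Big\}
\]
if $P$ is good, and $w_1(P)=0$ otherwise. Put $w_2=w-w_1$. The paths that end at
$v$ have total $w_1$-weight $\min\{W(v),1/N\}$. So the total $w_2$-weight is
$\zeta=\sum_v\max\{0,1/N-W(v)\}$.

Select each path $P$ that ends at $V$ with probability $Nw_1(P)$. With the
remaining probability, declare a \emph{failure} and draw $P$ from $w_2/\zeta$.
Given $G$, a failure has probability $\zeta$, and $P$ has law $w_1+w_2=w$. This
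is exactly the law of the walk. By Lemma~\ref{lem:mixing}, the round fails with
probability at most $\eta$.

Put $M'=\tau_{\last(P)}G$. Unless the round fails, $M'=M$. In any case, $M'$
differs from $M$ by at most two switches. In $M'$ the first edge of $P$ is
attached to $\last(P)$, so the steps of $P$ form a cycle with edges of $M'$.
Keep only the states that contain these steps, and delete the ends of the cycle.
Both sides still have even size and (R) is inherited. So we obtain a system in
which $H$ has decreased by $J(P)$.

Given $P$ and the earlier paths, $G$ is uniform among the wirings that contain
the edges of $P$. Therefore what remains of $M'$ is a uniform wiring of the new
system, and the next round can begin.

Let $T$ be the number of rounds and $F$ the number of failures. Every round
deletes ends, so $T$ is bounded. Let $\omega$ consist of the steps of all chosen
paths, together with any state of the final system. Each round removes one cycle
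and each failure costs at most two, so the initial wiring satisfies
$c(M,\omega)\geq T-2F$. Whether a round takes place is determined by the earlier
paths. Hence $\EE F\leq\eta\,\EE T$, and Lemma~\ref{lem:typical} gives
\[
H-k/b\ \leq\ \EE\sum_{i=1}^TJ(P_i)\ \leq\ (1+5\eta)\ln k\cdot\EE T.
\]
It remains to note that $(1-2\eta)/(1+5\eta)\geq1-7\eta$.
\end{proof}

To return to sequences we must deal with two further points. Their wiring is not
quite uniform, and the filtering that we find might have many hurdles.

\begin{proposition}\label{prop:small}
For every $0<\eps<1$ there is $0<\delta_0<1/100$ such that the following holds
for large $k$. If there are at most $k$ symbols, and $r_a,s_a\leq k^{\delta_0}$
for all of them, then for any quotas a randomized algorithm finds, in polynomial
expected time, a filtering with
\[
\EE d\leq m-(1-\eps)\log_k\Phi+k^{1-\delta_0}.
\]
\end{proposition}
\begin{proof}
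Take $\eta=\eps/10$, $\delta_0=\theta/3$, and $K=k^{\delta_0}$. Let $X$ and $Y$
be the sets of ends of the copies in $x$ and in $y$. There is one family for each
symbol, and one for the dummy, whose sizes and quota are $1$. A filtering defines
a state as follows. The two ends of a deleted copy are paired with each other.
For a selected pair of copies, head is paired with head and tail with tail. Then
$H=\ln\Phi$. Let $M^*$ be the wiring formed by the adjacencies of $x$ and $y$.
The cycles of $M^*\cup\omega$ pass straight through the deleted copies, so they
correspond to the cycles of the breakpoint graph of the filtered sequences.

To check (R), note that prescribing steps decides the fate of certain copies.
The ends of those copies then have determined partners. The other copies of a
symbol are filtered uniformly, with some reduced sizes $r',s'$ and quota $t'$. An
end of such a copy in $x$ is paired with the other end of that copy with
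probability $1-t'/r'$, and with each of $s'$ ends of $Y$ with probability
$t'/(r's')$. The situation in $y$ is symmetric. Since $4K^2\leq b$, we have a
system.

On each side, $M^*$ is uniform among the matchings that form a single cycle with
$\kappa$. The group of permutations of that side that preserve $\kappa$ acts
transitively on these matchings. Draw an independent uniform matching $M_0$, and
merge the cycles of $M_0\cup\kappa$ by switches to obtain $M_1$. By~\eqref{eq:gf}
this takes $O(\ln k)$ switches on average. Choose $g$ uniformly among the group
elements that map $M_1$ to $M^*$. Then $g$ is uniform and independent of $M_0$,
so $gM_0$ is uniform. Doing this on both sides gives a uniform wiring $M$ that
differs from $M^*$ by $O(\ln k)$ switches on average. Lemma~\ref{lem:cycles}
now yields a filtering with
\[
\EE c\geq(1-\eps)\log_k\Phi-k/b-O(\ln k).
\]

We bound $\nu$ for all filterings at once. Let $n_x,n_y\leq kK$ be the lengths of
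the sequences, which we may assume to be at least $2$, and let $\lambda=k^{1/3}$.
Take $\nu$ breakpoints that avoid the dummy and have disjoint spans. Each
involves two copies in $x$ and two in $y$. The distances between the two copies
in the unfiltered $x$ sum to at most $n_x$, and those in $y$ sum to at most
$n_y$. So for all but $(n_x+n_y)/\lambda$ of these breakpoints, both distances
are at most $\lambda$. The expected number of such quadruples of copies, with
matching symbols, is at most
\[
\Big(\sum_ar_as_a\Big)^2\cdot\frac{4\lambda}{n_x}\cdot\frac{4\lambda}{n_y}
\ \leq\ 16K^2\lambda^2.
\]
Thus $\EE\max\nu\leq18K^2k^{2/3}$, and the bound on $\EE d$ follows
from~\eqref{eq:hp}.

As for the running time, there are polynomially many rounds, and all conditional
step probabilities are given by the formulas above. Every prefix of a good path
has probability at least $k^{-2}$ given $G$. So there are at most $k^2$ such
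prefixes of each length, and the good paths can be listed in polynomial time.
After a failure, we sample walks and accept $P$ with probability $w_2(P)/w(P)$.
This takes $1/\zeta$ trials on average, and it is needed with probability
$\zeta$.
\end{proof}

\section{Large families}\label{sec:large}
In this section all quotas equal $1$. There are $m$ symbols, each with $r$ copies
in $x$ and $s$ copies in $y$. All copies are positive, and their positions are
independent and uniform. Additional copies could only decrease $D$ and $B$.

A \emph{pattern} is a set of $m$ cells of a square grid, no two in the same row
or column. Ordering the cells by rows and by columns gives two permutations of
$m$ positive genes. So a pattern has a reversal distance and a number of
breakpoints. The next lemma says that, if two samples of a random pattern tend to
share few cells, then the exemplars can imitate one of its values.

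\begin{lemma}\label{lem:embed}
Let $\pi$ and $\pi'$ be independent copies of a random pattern in a grid of side
at most $Am$. Put
\[
\Gamma=8Am\Big(\frac1r+\frac1s\Big)
 +\log_2\EE\Big(1+\frac{6A^2m}{rs}\Big)^{|\pi\cap\pi'|}+2\log_2m.
\]
If $\pi$ always has reversal distance at most $d_0$, then
$\EE D\leq d_0+3\Gamma+6$. The same holds for the number of breakpoints and $B$.
\end{lemma}
\begin{proof}
Let $n_0\leq Am$ be the side of the grid. Cut $[0,1]$ into $n_0$ equal intervals,
and let $Z$ record the interval of each copy. A choice $\omega$ of exemplars then
assigns a cell to each symbol. Call this assignment $Z_\omega$. Let $\sigma$ be a
uniform bijection from the symbols to the cells of $\pi$, and put
\[
\varphi(\,\cdot\,)=n_0^{2m}\,\PP(\sigma=\,\cdot\,),\qquad
\Lambda(Z)=(rs)^{-m}\sum_{\omega'}\varphi(Z_{\omega'}).
\]
Draw $Z$, $\sigma$, and a uniform $\omega$ independently. Obtain $Z^*$ from $Z$
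by overwriting the entries chosen by $\omega$ so that $Z^*_\omega=\sigma$. The
law of $Z^*$ has density $\Lambda$ with respect to that of $Z$. Hence
\begin{equation}\label{eq:density}
\PP\big(\Lambda(Z^*)\leq1/m\big)\leq1/m.
\end{equation}

For another choice $\omega'$, let $I_x$, $I_y$, and $I$ be the sets of symbols at
which it agrees with $\omega$ only in $x$, only in $y$, and in both. Put
$u=u(\omega')=|I_x|+|I_y|+|I|$. Given $\omega$ and $\sigma$, exactly $u+|I|$
entries of $Z^*_{\omega'}$ are prescribed, and the others are independent and
uniform. So the conditional expectation of $\varphi(Z^*_{\omega'})$ is
$n_0^{u+|I|}$ times the probability that an independent copy $\sigma'$ of
$\sigma$ has the prescribed entries.

For this to happen, the pattern $\pi'$ of $\sigma'$ must contain $\sigma(I)$.
Moreover, a row or a column determines at most one cell of $\pi'$, so $u$ values
of the bijection are then prescribed. They occur with probability at most
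$(m-u)!/m!\leq(e/m)^u$. The proportion of choices $\omega'$ with given sets
$I_x,I_y,I$ is at most $r^{-|I_x|}s^{-|I_y|}(rs)^{-|I|}$. Therefore
\begin{align*}
\EE\Big[(rs)^{-m}\sum_{\omega'}2^{u(\omega')}\varphi(Z^*_{\omega'})\Big]
&\leq\sum_{I_x,I_y,I}\Big(\frac{2eA}{r}\Big)^{|I_x|}\Big(\frac{2eA}{s}\Big)^{|I_y|}
 \Big(\frac{2eA^2m}{rs}\Big)^{|I|}\PP\big(\sigma(I)\subseteq\pi'\big)\\
&\leq\Big(1+\frac{2eA}{r}+\frac{2eA}{s}\Big)^m\,
 \EE\Big(1+\frac{2eA^2m}{rs}\Big)^{|\pi\cap\pi'|}\ \leq\ \frac{2^{\Gamma}}{m^2}.
\end{align*}
By Markov's inequality, with probability at least $1-1/m$ the choices with
$u>\Gamma$ contribute at most $1/m$ to $\Lambda(Z^*)$. In view
of~\eqref{eq:density}, with probability at least $1-2/m$ there is an $\omega'$
with $u(\omega')\leq\Gamma$ and $\varphi(Z^*_{\omega'})>0$.

Then $Z^*_{\omega'}$ is a possible value of $\sigma$, and $Z_{\omega'}$ agrees
with it outside at most $\Gamma$ symbols. By Lemma~\ref{lem:delete},
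$D\leq d_0+3\Gamma$. On the remaining event we use $D\leq3m$. The argument for
$B$ is identical.
\end{proof}

It remains to design a pattern with many cycles in which no subset of the genes
is more constrained, per gene, than the whole. We do so by linking the genes
along copies of a graph whose edges are evenly distributed.

\begin{proposition}\label{prop:large}
For every rational $\gamma\in(0,1)$ and every $\xi>0$ there is $C$ such that, if
$\min\{m,r,s,rs/m^{\gamma}\}\geq C$, then $\EE D\leq(1-\gamma+\xi)m$.
\end{proposition}
\begin{proof}
Write $\gamma=p/(p+q)$ with positive integers $p,q$, and let
$R=\lceil6/\xi\rceil$. Implicit constants depend on $p$, $q$, and $R$. After
discarding $O(1)$ symbols, we may assume that
\[
m=N+R(p+q)\frac{N}{q+1}
\]
for a multiple $N$ of $q+1$. Note that $m\geq(R+1)N$.

\smallskip\noindent\emph{The pattern.}
Rows and columns are indexed by pairs $(i,t)$ in lexicographic order, where
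$i\in[N]$ is a \emph{track} and $t\in\{0,\ldots,Rp\}$ is a \emph{time}. The side
of the grid is at most $pm$. To create the gene $(i,j)$ at time $t$ means to
occupy the cell in row $(i,t)$ and column $(j,t)$.

We maintain a bijection $\phi$ of $[N]$ such that the latest gene in row track
$i$ is also the latest gene in column track $\phi(i)$. At time $0$, choose $\phi$
uniformly and create all genes $(i,\phi(i))$. A \emph{shift} of a list
$(i_0,\ldots,i_u)$ of distinct tracks, where $u\geq0$, creates the genes
\[
(i_1,\phi(i_0)),\ \ldots,\ (i_u,\phi(i_{u-1})),\ (i_0,\phi(i_u)),
\]
and updates $\phi$ accordingly. The tails of these genes and the heads of their
predecessors in the tracks form one cycle of the breakpoint graph.

The positive times are divided into $R$ rounds of $p$ times each. Let
$z_l=\lceil lq/p\rceil$ for $0\leq l\leq p$. In each round, split $[N]$ uniformly
at random into lists $(i_0,\ldots,i_q)$. At the $l$th time of the round, shift
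$(i_0,i_{z_{l-1}+1},\ldots,i_{z_l})$ in every list. If $\phi_0$ is the bijection
at the start of the round, induction on $l$ shows that a list produces the genes
\begin{equation}\label{eq:genes}
(i_h,\phi_0(i_{h-1}))\quad(1\leq h\leq q),\qquad
(i_0,\phi_0(i_{z_l}))\quad(1\leq l\leq p).
\end{equation}
The resulting pattern $\pi$ has $m$ genes.

\smallskip\noindent\emph{Its distance.}
Each list gives $p$ cycles, so $c\geq\gamma(m-N)$. Fewer than $N$ breakpoints
join genes of different column tracks. Two genes that are consecutive in a column
track and lie in the same row track are also consecutive there, by the defining
property of $\phi$. So every other breakpoint that avoids the dummy spans one of
the $N-1$ boundaries between row tracks. Hence $\nu\leq2N$, and~\eqref{eq:hp}
gives
\[
d\leq(1-\gamma)m+3N+5\leq(1-\gamma+\xi/2)m+5.
\]

\smallskip\noindent\emph{Its overlaps.}
By~\eqref{eq:genes}, the genes of a list correspond to the edges of a multigraph
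on $\{0,\ldots,q\}$, which we call the \emph{fan}. It consists of the path
$0,1,\ldots,q$ and the $p$ spokes $\{0,z_l\}$. We claim that any $u+1$ vertices
of the fan span at most $u(1+p/q)=u/(1-\gamma)$ edges.

This is clear if $0$ is not among them. Otherwise split the other $u$ vertices
into maximal intervals. An interval $\{h+1,\ldots,h+\lambda\}$ receives
$\lfloor(h+\lambda)p/q\rfloor-\lfloor hp/q\rfloor$ spokes. If $h>0$, it accounts
for $\lambda-1$ path edges and at most $\lambda p/q+1$ spokes. If $h=0$, it
accounts for $\lambda$ path edges and at most $\lambda p/q$ spokes. The claim
follows by summing.

Let $T$ be a set of cells whose times belong to one round, and condition on the
earlier times. Represent a cell with tracks $(i,j)$ by the edge
$\{i,\phi_0^{-1}(j)\}$. Suppose that $T\subseteq\pi$ is still possible. Then
every component of this multigraph is isomorphic to a subgraph of the fan. So a
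spanning forest has $f\geq(1-\gamma)|T|$ edges, and there are $v\leq2f$
nonisolated vertices, in $v-f$ components.

For $T\subseteq\pi$ to hold, each component must fall within one list. At most
$N^{v-f}q^f$ of the $N!/(N-v)!\geq(N/e)^v$ placements of the $v$ vertices achieve
this. Thus, for large $N$, the conditional probability of $T\subseteq\pi$ is at
most
\[
(e^2q/N)^f\leq\chi^{|T|},\qquad\text{where}\quad
\chi=(e^2q/N)^{1-\gamma}=O(m^{\gamma-1}).
\]
For cells at time $0$ the probability is at most $(e/N)^{|T|}\leq\chi^{|T|}$.
Multiplying over the rounds gives $\PP(T\subseteq\pi)\leq\chi^{|T|}$ for every
set $T$ of cells. Consequently, for $z\geq0$,
\[
\EE(1+z)^{|\pi\cap\pi'|}
=\EE\sum_{T\subseteq\pi'}z^{|T|}\,\PP(T\subseteq\pi)\leq(1+z\chi)^m.
\]
So Lemma~\ref{lem:embed} applies with $A=p$ and $\Gamma=O(m/C+\ln m)$. It gives
the result when $C$ is large enough.
\end{proof}

\section{Tail bounds}\label{sec:tails}
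It suffices to estimate $\EE D$, because $D$ is concentrated.

\begin{lemma}\label{lem:conc}
For all sizes and quotas, and every $\lambda>0$,
\[
\PP(|D-\EE D|\geq\lambda)\leq2\exp\Big(-\frac{2\lambda^2}{9\sum_at_a^2}\Big).
\]
\end{lemma}
\begin{proof}
Let $D_a$ be the optimum when the symbol $a$ is removed. By
Lemma~\ref{lem:delete}, $D_a\leq D\leq D_a+3t_a$. So changing the positions and
signs of all copies of $a$ changes $D$ by at most $3t_a$. Different symbols are
independent, and the claim is the bounded differences inequality~\cite{McD89}.
\end{proof}

If $\delta<1/10$ and all $t_a\leq k^{\delta}$, then for $\lambda=k^{1-\delta}/2$
and large $k$ this bound is less than $e^{-\sqrt{k}}$. In the next two proofs we
may assume that $\eps<1$, and $\delta_0$ is the constant of
Proposition~\ref{prop:small}.

\begin{proof}[Proof of Theorem~\ref{th:quotas}]
Take $\delta<\min\{\delta_0,\eps/2\}$, and combine Lemma~\ref{lem:count},
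Proposition~\ref{prop:small}, and Lemma~\ref{lem:conc}.
\end{proof}

For the main theorem the two constructions must not disturb each other. A large
family has copies in every short window that we need, so we can keep the large
families apart from the small ones.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\gamma_a=\min\{1,\log_k(r_as_a)\}$. Choose a positive rational
$\xi\leq\eps\delta_0/10$, and put $\delta=\xi/2$. Deleting the symbols with
$\gamma_a=1$ does not increase $D$. Lemma~\ref{lem:count}, applied to the others,
gives
\begin{equation}\label{eq:lower}
\EE D\geq k-(1+\eps)S-O(k^{1-\eps/2}).
\end{equation}

Call a symbol \emph{small} if $r_a,s_a\leq k^{\delta_0}$, and \emph{large}
otherwise. Reveal the small symbols and fix an optimal choice of exemplars for
them. By Proposition~\ref{prop:small}, its expected distance is at most
\[
\sum_{a\text{ small}}\big(1-(1-\eps)\gamma_a\big)+k^{1-\delta_0}.
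\]

A large symbol has $\gamma_a\geq\delta_0$. By the ratio condition, it also has
$r_a,s_a\geq k^{\delta_0/2}$. Group the large symbols into classes according to
the integers
\[
i=\lfloor\min\{1,\log_kr_a\}/\xi\rfloor,\qquad
j=\lfloor\min\{1,\log_ks_a\}/\xi\rfloor.
\]
There are $O(1)$ classes. In each of them $i,j\geq5$ and
$\gamma_a\leq(i+j+2)\xi$.

Cut $[0,1]$ into $\lfloor k^{\xi}\rfloor$ equal intervals. One of them contains
only $O(k^{1-\xi})$ of the exemplars chosen so far, in $x$ and $y$ together.
Split it into equal windows, one for each class. The windows are independent of
the large symbols. By Chernoff's bound, with probability $1-o(1/k)$, every large
symbol has at least $r=\lceil k^{(i-2)\xi}\rceil$ positive copies in $x$ and at
least $s=\lceil k^{(j-2)\xi}\rceil$ positive copies in $y$ inside the window of
its class $(i,j)$. Given the numbers of these copies, their positions in the
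window are independent and uniform.

For the class $(i,j)$, put $\gamma=\min\{1-\xi,(i+j-5)\xi\}$. Then
$rs\geq k^{\gamma+\xi}$, and $\gamma\geq\gamma_a-7\xi$ for every member $a$. If
the class has at least $\sqrt{k}$ members, Proposition~\ref{prop:large} gives
exemplars inside its window whose expected distance is at most
\[
\sum_{a\text{ in the class}}(1-\gamma_a+8\xi)\ \leq
\sum_{a\text{ in the class}}\big(1-(1-\eps)\gamma_a\big).
\]

Discard the classes with fewer than $\sqrt{k}$ members, and the small symbols
that have an exemplar in the chosen interval. By Lemma~\ref{lem:delete}, this
costs $O(k^{1-\xi})$ reversals. The remaining large symbols form one block in
each permutation, with the classes in the same order. Three reversals in each
permutation move this block to the front. Then each class, and the set of small
symbols, can be sorted separately. The exceptional event contributes $o(1)$,
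since $D\leq k+2$. Therefore
\[
\EE D\leq k-(1-\eps)S+O(k^{1-\xi}).
\]
Together with~\eqref{eq:lower} and Lemma~\ref{lem:conc}, this proves the theorem.
\end{proof}

\section{Uniformly chosen sequences}\label{sec:uniform}
Given the number of copies of each symbol, uniformly chosen sequences are
distributed as in the preceding sections. We need one more upper bound, for the
breakpoint distance and for lengths close to $k\sqrt{k}$. It comes from a simpler
pattern, in which blocks of $j$ genes are permuted at random.

\begin{lemma}\label{lem:strips}
If $n\geq k^{5/4}$ and $j$ is an integer with $1\leq j\leq\ln k$, then both
$\EE D$ and $\EE B$ are at most
\[
\frac kj+O\left(\frac{k^2}{n}+\Big(1+\frac{54k^3}{n^2}\Big)^j+\ln k\right).
\]
\end{lemma}
\begin{proof}
With probability $1-o(1/k)$, every symbol has at least $\lceil n/(3k)\rceil$
positive copies in each sequence. Let $N=\lfloor k/j\rfloor$, and keep $jN$
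symbols. For a uniform bijection $\phi$ of $[N]$, let $\pi$ consist of the cells
in row $(i,t)$ and column $(\phi(i),t)$, where $i\in[N]$, $t\in[j]$, and pairs
are ordered lexicographically. This pattern has at most $N+1$ breakpoints.
Applying~\eqref{eq:hp} to its $N$ blocks shows that its reversal distance is at
most $N+2$.

Now $|\pi\cap\pi'|=jU$, where $U$ is the number of fixed points of a uniform
permutation of $[N]$. For $z\geq1$ we have
$\EE z^U=\sum_{i\leq N}(z-1)^i/i!\leq e^z$. The claim follows from
Lemma~\ref{lem:embed} with $A=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
In the first two regimes, the following holds with probability $1-o(1/k)$. We
have $m=\Theta(k)$. If $n/k\leq\ln^2k$, every symbol has at most $\ln^3k$ copies
in each sequence. Otherwise all the counts are within a factor $2$ of $n/k$. So
Theorem~\ref{th:main} applies, with $m$ in place of $k$ and with any fixed
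$\eps$. Let $r$ and $s$ be independent binomial variables with parameters $n$ and
$1/k$. We obtain
\begin{equation}\label{eq:saving}
\EE(m-D)\sim k\,\EE\big[\min\{1,\log_k(rs)\};\ rs>0\big],
\end{equation}
because the right side is $\Omega(k/\ln k)$ and so dominates the error
$k^{1-\delta}$.

If $n/k\to\rho$, then $r$ and $s$ tend to Poisson variables and have bounded
means. This gives the first claim.

Suppose that $k\ll n\ll k\sqrt{k}$. Then $r,s\geq n/(2k)$ with probability
$1-o(1)$, while $\EE\ln(1+r)\leq\ln(1+n/k)$ by Jensen's inequality.
So~\eqref{eq:saving} is asymptotic to $2k\log_k(n/k)=(1-\beta)k$. Since
$\EE m=k-o(k)$, we also get $\EE D\sim\beta k$ if $\beta$ is bounded away from
$0$.

By passing to subsequences, it remains to treat the case $\beta\to0$. Note that
$\beta\ln k\to\infty$. Here $m=k$ with high probability, and then
$\Phi\leq(n/k)^{2k}=k^{(1-\beta)k}$ by the inequality of the arithmetic and
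geometric means. Apply Lemma~\ref{lem:count} with $z=k$. Since
$\prod_{i=1}^k(1+k/(2i))\leq\binom{2k}{k}\leq4^k$, we get
\[
\EE D\geq(1-o(1))\Big(\beta k-\frac{k\ln4}{\ln k}\Big)=(1-o(1))\beta k.
\]
For the other direction, fix $0<\eps<1/2$ and apply Lemma~\ref{lem:strips} with
$j=\lfloor(1-\eps)/\beta\rfloor=o(\ln k)$. As
$(55k^{\beta})^j\leq k^{1-\eps+o(1)}$, the error term is $o(\beta k)$. So
$\EE D\leq(1+o(1))\beta k/(1-\eps)$, and $\eps$ is arbitrary.

Finally, suppose that $n=\Omega(k\sqrt{k})$. Take $j$ to be the integer part of a
sufficiently small constant multiple of $\ln k$. Then the error term in
Lemma~\ref{lem:strips} is $O(\sqrt{k})$, and the third claim follows.
\end{proof}

The staircase arises because a run of genes without a breakpoint is a local
structure. If runs of $j+1$ genes are scarce, no amount of choice elsewhere can
replace them.

\begin{proof}[Proof of Theorem~\ref{th:stairs}]
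The upper bound is trivial for $j=1$. For $j\geq2$ it follows from
Lemma~\ref{lem:strips}, since $(k^3/n^2)^j=o(k)$.

For the lower bound, consider an optimal choice of exemplars. Its breakpoints cut
the second permutation into at most $B+1$ pieces. So at least $m-j(B+1)$ runs of
$j+1$ consecutive genes contain no breakpoint. Each such run is also consecutive
in the first permutation, in the same or in the opposite order.

Fix $C>0$ and put $\lambda=Cn/k$. Each gap between neighboring positions of $x$
or of $y$ is spanned by at most $j$ runs. So at most $2jn/\lambda=2jk/C$ runs
extend over a distance greater than $\lambda$ in $x$ or in $y$. Each other run
gives $j+1$ positions in $x$ and $j+1$ positions in $y$ that lie within distance
$\lambda$ in each sequence and carry the same symbols, in the same or in the
opposite order. The expected number of such configurations is at most
\[
2(n\lambda^j)^2k^{-(j+1)}=2C^{2j}\,\frac{n^{2j+2}}{k^{3j+1}}=o(k).
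\]
Since $n\gg k$, we have $\EE m=k-o(k)$. Hence $j\,\EE B\geq k-2jk/C-o(k)$, and we
let $C\to\infty$.
\end{proof}

\end{document}
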